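# Sharp Sensing-Cost Thresholds for the Version Innovation Age of a Two-State Markov Source with Scarce Harvested Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** To know the Version Innovation Age (VIA) of a two-state Markov source, a sensor must look at the source in every slot, because two samples determine only the parity of the number of changes between them. We ask how much of the gain of VIA-based scheduling over a timer survives when looking costs energy or is rationed. We consider untruncated VIA, Bernoulli energy arrivals at rate $\beta$, and an erasure channel with feedback over which only current samples are sent. For scarce energy, we prove lower bounds that hold for every policy and battery size. For a fixed source and channel, with the battery allowed to be arbitrarily large, we determine the optimal average VIA up to $O(\beta\ln^2(1/\beta))$ as $\beta\to0$, uniformly in the sensing cost. The gain has two parts. One comes from counting changes and vanishes at an explicit sensing cost of order $\beta^2$. The other, present only for asymmetric sources, comes from choosing the state in which to deliver and reaches its minimum at an explicit cost of order $\beta$. In the same regime, we find the exact tradeoff between VIA and sampling rate, and show that the $\beta^2$ threshold disappears if samples carry version numbers.

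## I. Introduction

Semantics-aware status updating saves resources by letting the content of a source decide when to transmit. The Age of Information (AoI) [3] measures elapsed time, whereas the Version AoI (VAoI) [4] counts missed versions. The VIA [2] counts the state changes of a Markov source since the last delivered update. A sensor can compute the AoI from a clock and acknowledgments, but computing the VIA requires uninterrupted sensing. In an energy-harvesting (EH) device, sensing and transmission draw on the same battery.

Several studies have optimized these metrics under resource constraints. The works in [5], [6] showed that uniform updating minimizes the AoI of an EH sensor with an infinite battery, without and with erasures. In [7], the optimal VAoI under a rate constraint was found in closed form for freely observed Bernoulli versions. The study in [1], which is our starting point, formulated VIA minimization for an EH sensor as a Markov decision process (MDP) and established a threshold structure. Its sensor observes the source in every slot at no cost. Sampling costs appear in [2] for specific policy families, and in [8], where version changes are still observed for free. The closest model with costly observation is [9], which treats distortion and the age of incorrect information by solving a partially observable MDP numerically. To our knowledge, no earlier work bounds the VIA over all policies that must pay to detect changes.

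This paper determines how far the sensing requirement of [1] can be reduced, for untruncated VIA and transmission of current samples. Theorem 1 gives explicit lower bounds for every battery size, provided that energy allows at most two deliveries per source change on average. Theorems 2 and 3 give the optimum under a sensing cost and under a sampling budget, in the limit of scarce energy with an arbitrarily large battery. Theorem 4 shows, in the same regime, that the $\beta^2$ threshold is caused by observing states instead of version numbers. For a symmetric source, the free-sensing endpoint of our formula agrees with [7].

The proofs use two known devices. One is the conversion of an accumulated cost into a terminal moment of a martingale, as in [10]. The other is the verification inequality of average-cost dynamic programming [11].

## II. System Model

The source $X_t\in\{0,1\}$ moves from 0 to 1 with probability $p$ and from 1 to 0 with probability $q$. We assume $0<p\le q<1$, where the ordering is only a choice of labels. Let $P$ be the transition matrix and set

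$$\pi_0=\frac q{p+q},\quad \pi_1=\frac p{p+q},\quad \rho=1-p-q,\quad d=\pi_0-\pi_1,\quad \lambda=\frac{2pq}{p+q}.$$

Thus $\lambda$ is the long-run number of changes per slot.

In slot $t$ the sensor decides whether to sample ($u_t=1$) and learn $X_t$. It then decides whether to transmit that sample ($\alpha_t=1$), so $\alpha_t\le u_t$. As in [1], an update consumes one energy unit. We attribute a fraction $c\in[0,1]$ of that unit to sensing, so a *discarded* sample costs $c$. The battery evolves as

$$e_{t+1}=\min\{e_t+b_t-cu_t-(1-c)\alpha_t,\;E_{\max}\},\qquad cu_t+(1-c)\alpha_t\le e_t,$$

where the arrivals $b_t$ are i.i.d. Bernoulli($\beta$) with $0<\beta<1$.

The channel states $h_t$ are i.i.d. Bernoulli($p_s$), with $0<p_s\le1$ and $p_f=1-p_s$. A delivery occurs when $D_t=\alpha_th_t=1$, and feedback is immediate and error-free. The source, arrivals and channel are independent. The VIA evolves as

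$$\Delta_{t+1}=(1-D_t)\Delta_t+\mathbb 1\{X_{t+1}\ne X_t\}.\tag{1}$$

The value $X_0=0$ is delivered in slot 0, and $e_1=E_{\max}$. For $c=0$, this is the model of [1] without the truncation at $\Delta_{\max}$.

A *cycle* consists of the slots after one delivery, up to and including the next. The *gap* of a sample is the time since the previous sample. Constants in $O(\cdot)$ depend only on $p,q,p_s$ unless stated otherwise. Terms $o(T)$ refer to $T\to\infty$ with everything else fixed.

## III. Problem Formulation

The problem is a partially observable MDP with the following elements.

- **Observations:** At the start of slot $t$, the sensor's information $\mathcal G_t$ consists of its past samples, acknowledgments and energy arrivals, and an independent random seed. Adding the sample of slot $t$, if any, gives $\mathcal F_t$.
- **Actions:** A policy $\phi$ chooses $u_t$ from $\mathcal G_t$ and $\alpha_t$ from $\mathcal F_t$.
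- **Cost:** The average VIA and the sampling rate are

$$J(\phi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Delta_t,\qquad \sigma(\phi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Eu_t.$$

Let $J^*(\beta,c)$ be the infimum of $J(\phi)$ over all finite battery sizes and all policies. Let $J^*_\sigma(\beta)$ be the same infimum for $c=0$ under the constraint $\sigma(\phi)\le\sigma$. We define

$$m=\frac{\lambda}{p_s\beta},\qquad J_0=\frac{m+\lambda}2,\qquad \mu=p_scm^2,\qquad \nu=\frac{p_scm}2.\tag{2}$$

Here $m$ is the number of source changes per affordable delivery, and $\mu,\nu$ are two rescalings of the sensing cost.

The benchmark $J_0$ describes *timers*, which are policies that ignore the sampled values. A timer's average VIA is $\lambda$ times its average AoI. A cycle of length $L$ accumulates AoI $L(L+1)/2$, and the mean cycle length is at least $1/(p_s\beta)$. By Jensen's inequality, no timer beats $J_0$. Sleeping for a nearly fixed time and then transmitting until success gives cycles of bounded variance. With a large battery this attains $J_0+O(\beta)$ (compare [6], and see Lemma 2).

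### A. Evolution of the Estimated VIA

Let $N_t$ be the number of changes up to slot $t$. Since $p(1+d)=q(1-d)=\lambda$, the process $M_t=N_t+d(X_t-X_0)-\lambda t$ is a martingale. We therefore track

$$U_t=\mathbb E[\Delta_t+dX_t\mid\mathcal F_t],\qquad U_t^+=(1-D_t)U_t+D_t\,dX_t,\qquad U_0^+=0.$$

Let $a_0(s)=\pi_1(1-\rho^s)$ and $a_1(s)=\pi_0(1-\rho^s)$, so that $a_x(s)=P^s(x,1-x)$. With $0^0=1$, set

$$C_x(s)=\lambda\Big[d\,\frac{1-\rho^s}{1-\rho}-(1+\rho)(x-\pi_1)s\rho^{s-1}\Big],\qquad v_x(s)=\frac{C_x(s)^2}{a_x(s)(1-a_x(s))}.\tag{3}$$

**Proposition 1.** *Under every policy, $U_t=U_{t-1}^++\lambda+\xi_t$, where $\mathbb E[\xi_t\mid\mathcal G_t]=0$ and $|\xi_t|=O(1)$. If no sample is taken, then $\xi_t=0$. If a sample with gap $s$ follows a sample of value $x$, then $\mathbb E[\xi_t^2\mid\mathcal G_t]=v_x(s)$.*

*Proof.* Given the arrivals, channel states and seed, a possible history occurs exactly when the source takes the observed values in the sampled slots. Hence, given the history, the source is the Markov chain conditioned on those values. By (1), $\mathbb E[\Delta_t+dX_t\mid\mathcal G_t]=U_{t-1}^++\lambda$. So $\xi_t$ has conditional mean zero and vanishes when no sample is taken.

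Suppose that a sample is taken and that the previous one was at $\tau=t-s$. Then

$$\Delta_t+dX_t=(1-D_\tau)\Delta_\tau+dx+\lambda s+(M_t-M_\tau).$$

By the Markov property, learning $X_t$ does not change the conditional mean of the first term. As $X_t$ is binary,

$$\xi_t=\mathbb E_x[M_sX_s]\,\frac{X_t-P^s(x,1)}{a_x(s)(1-a_x(s))},$$

where $\mathbb E_x$ refers to the source started at $x$.

The conditional mean of $(M_{j+1}-M_j)X_{j+1}$ is $\lambda(1-p)$ if $X_j=0$, and $-\lambda(1-q)$ if $X_j=1$. Therefore

$$\mathbb E_x[M_sX_s]=\lambda\sum_{j=0}^{s-1}\rho^{s-1-j}\big[d-(1+\rho)(x-\pi_1)\rho^j\big]=C_x(s).$$

This gives the variance. Finally, $C_x(s)$ is bounded and $P^s(x,1)$ lies between $p$ and $1-q$, so $\xi_t$ is bounded. ∎

Thus a single sample explains only a bounded amount of variance, however long its gap.

### B. Analytical Results

**Definition 1.** A *gap pair* $(s_0,s_1)$ of positive integers prescribes waiting $s_x$ slots after seeing $x$. Its sampled values have the stationary law

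$$w_0=\frac{a_1(s_1)}{a_0(s_0)+a_1(s_1)},\qquad w_1=1-w_0.$$

Put $\bar s=\sum_xw_xs_x$ and $\bar v=\sum_xw_xv_x(s_x)$. For $z\ge0$, with suprema over gap pairs, define

$$\Gamma(z)=\sup\frac{\bar v-z}{\bar s},\qquad z^*=\sup\bar v,\qquad \Phi(\sigma)=\inf_{z\ge0}\{\Gamma(z)+z\sigma\}.\tag{4}$$

The function $\Gamma(z)$ is the variance explained per slot, net of a price $z$ per sample. Letting the gaps grow shows that $\Gamma\ge0$. Also $0<z^*<\infty$, and $\Gamma(z)=0$ exactly when $z\ge z^*$. In particular, $\Phi(\sigma)\le z^*\sigma$.

**Definition 2.** Let $\eta_x=\sup_{s\ge1}P^s(x,0)$. Thus $(\eta_0,\eta_1)$ equals $(1-p,\pi_0)$ if $\rho\ge0$, and $(\pi_0+\pi_1\rho^2,q)$ if $\rho<0$. Define

$$\omega(\nu)=\min\Big\{\frac{\nu}{p_s\eta_1},\ \frac d{1-p_f(\eta_0-\eta_1)}\Big\},\qquad H(\nu)=(1-p_f\eta_0-p_s\pi_0)\,\omega(\nu).\tag{5}$$

The function $H$ is the cost of trying to deliver in the longer-lived state 0, when a discarded sample costs $\nu$ and a delivery in state 1 costs $d$.

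**Proposition 2.** *We have $\Gamma(0)/(2\lambda)+\pi_1d=\pi_0(1-p)$, and $\Phi(\sigma)<\Gamma(0)$ for every $\sigma<1$. If $p=q$, then*

$$v_0(s)=v_1(s)=v(s)=\frac{(1-\rho^2)^2s^2\rho^{2s-2}}{4(1-\rho^{2s})},\qquad \Gamma(z)=\max_s\frac{(v(s)-z)^+}s.$$

*In that case $z^*\le1/4$, and $z^*\to\frac14\max_{y>0}\frac{y^2}{e^y-1}\approx0.1619$ as $p\to0$.*

*Proof.* See Appendix A. ∎

For a given policy, define the following expected sums over $1\le t\le T$:

$$A_T=\mathbb E\sum\alpha_t,\qquad W_T=\mathbb E\sum(u_t-\alpha_t),\qquad Y_T=\mathbb E\sum D_tX_t,$$

$$V_T=\mathbb E\sum\xi_t^2,\qquad R_T=\mathbb E\sum D_t(U_t-m)^2.$$

The first three count transmissions, discarded samples and deliveries in state 1. The unused energy is $S_T=\beta T-A_T-cW_T$. Feasibility gives $S_T\ge-E_{\max}$.

**Proposition 3.** *Every policy, whether or not it respects the battery constraint, satisfies*

$$2\lambda\sum_{t=1}^T\mathbb E\Delta_t=2\lambda(J_0-\pi_1d)T+Z_T+\mathbb E(U_T^+-m)^2+o(T),\tag{6}$$

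*where $Z_T=\mu W_T-V_T+d(2m-d)Y_T+R_T+p_sm^2S_T$.*

*Proof.* Proposition 1 and the definition of $U_t^+$ give

$$\mathbb E(U_t-m)^2-\mathbb E(U_{t-1}^+-m)^2=2\lambda(\mathbb EU_t-m)-\lambda^2+\mathbb E\xi_t^2,$$

$$(U_t^+-m)^2-(U_t-m)^2=D_t\big[m^2-d(2m-d)X_t-(U_t-m)^2\big].$$

Take expectations, add the two equations and sum over $t$. Then substitute

$$m^2\sum\mathbb ED_t=p_sm^2A_T=\lambda mT-\mu W_T-p_sm^2S_T$$

and $\sum\mathbb EU_t=\sum\mathbb E\Delta_t+\pi_1dT+o(T)$. ∎

**Theorem 1.** *Assume $m\ge1/2$. For every battery size, every $c\in[0,1]$ and every policy $\phi$,*

$$J(\phi)\ge J_0-\pi_1d-\frac{\Phi(\sigma(\phi))}{2\lambda},\tag{7}$$

$$J(\phi)\ge J_0-\pi_1d-\frac{\Gamma(\mu)}{2\lambda}-\frac{z^*}{2p_sm}.\tag{8}$$

*Proof.* Fix $z\ge0$. The definition of $\Gamma$ says that, for all $s_0,s_1$,

$$\frac{v_1(s_1)-z-\Gamma(z)s_1}{a_1(s_1)}\le\frac{z+\Gamma(z)s_0-v_0(s_0)}{a_0(s_0)}.$$

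Choose $y$ between the supremum of the left side and the infimum of the right side. At a sample with gap $s$ and previous value $x$, Proposition 1 then gives

$$\mathbb E[\xi_t^2+y(X_t-x)\mid\mathcal G_t]\le z+\Gamma(z)s.$$

The terms containing $y$ telescope, and the gaps sum to at most $T$. Hence

$$V_T\le\Gamma(z)T+z(A_T+W_T)+|y|.\tag{9}$$

Insert (9) into (6), drop the nonnegative terms, use $S_T\ge-E_{\max}$, and optimize over $z$. This proves (7).

For (8), take $z=\min\{\mu,z^*\}$, so that $\Gamma(z)=\Gamma(\mu)$. The term $\mu W_T$ absorbs $zW_T$, and $zA_T\le z^*(\beta T+E_{\max})$. Finally, $\beta/\lambda=1/(p_sm)$. ∎

For a symmetric source, (8) shows that once $c\ge1/(4p_sm^2)$, no policy improves on $J_0$ by more than $1/(8p_sm)$. Our main result identifies the optimum at every sensing cost.

**Theorem 2.** *Fix $p,q,p_s$. As $\beta\to0$, uniformly in $c\in[0,1]$, the optimum over all battery sizes and policies is*

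$$J^*(\beta,c)=J_0-\underbrace{\frac{\Gamma(p_scm^2)}{2\lambda}}_{\text{counting gain}}-\underbrace{\Big[\pi_1d-H\Big(\frac{p_scm}2\Big)\Big]}_{\text{selection gain}}+O\Big(\beta\ln^2\frac1\beta\Big).\tag{10}$$

*Proof.* See Appendices B and C. ∎

At $c=0$ the two gains sum to $\pi_0(1-p)$. Their behavior changes at the costs

$$c_1=\frac{z^*p_s}{\lambda^2}\,\beta^2,\qquad c_2=\frac{2p_s\eta_1d}{\lambda[1-p_f(\eta_0-\eta_1)]}\,\beta.$$

The counting gain is positive exactly when $c<c_1$. The selection gain decreases linearly until $c=c_2$, and then stays at

$$\frac{d\,p_f(\pi_0\eta_0+\pi_1\eta_1-\pi_0)}{1-p_f(\eta_0-\eta_1)}.$$

This residual is zero exactly when $p=q$, $p_s=1$ or $p+q=1$. Otherwise, a failed transmission provides a useful observation at no extra cost.

**Theorem 3.** *Fix $p,q,p_s$ and $\sigma\in(0,1]$. With $c=0$ and an arbitrarily large battery, as $\beta\to0$,*

$$J_\sigma^*(\beta)=J_0-\pi_1d-\frac{\Phi(\sigma)}{2\lambda}+o(1).$$

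*Proof.* See Appendix D. ∎

By Proposition 2, skipping any fixed fraction of the observations used in [1] causes a loss that does not vanish as $\beta\to0$. Readable version numbers remove this loss.

**Theorem 4.** *Fix $p,q,p_s$, and suppose that each sample also reveals $N_t$. For small $\beta$, $c\le\beta$ and a sufficiently large battery, there is a policy with sampling rate $O(\beta)$ and average VIA at most*

$$J_0-\pi_0(1-p)+O(c/\beta+\beta^{1/3}).$$

*Proof.* See Appendix D. ∎

Thus, for a symmetric source and $\beta^2\ll c\ll\beta$, reading version numbers asymptotically retains the whole gain, whereas reading states retains none of it.

## IV. Numerical Results

This section evaluates the formulas above and involves no simulation. Table I lists the constants for symmetric sources. The most informative gap $s^*$ maximizes $v(s)$, and is about $0.4/p$ for a slow source.

**Table I. Symmetric sources**

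| $p=q$ | $s^*$ | $z^*$ | Gain at $c=0$ |
|---|---|---|---|
| 0.5 | 1 | 0.250 | 0.250 |
| 0.3 | 1 | 0.210 | 0.350 |
| 0.2 | 2 | 0.169 | 0.400 |
| 0.1 | 4 | 0.163 | 0.450 |
| 0.05 | 8 | 0.162 | 0.475 |

Consider $p=q=0.1$, $p_s=1$ and $\beta=0.01$, so that $m=10$. As the battery grows, the best timer approaches an average VIA of 5.05, and threshold policies with free sensing approach 4.60. If $c\ge0.0017$, then (8) gives $J\ge5.041$ for every policy and battery. A sensing cost of 0.17% of an update therefore removes at least 98% of the gain. If sensing is free but limited to one slot in ten, then (7) gives $J\ge4.968$.

For the parameters $p=0.4$, $q=0.7$ and $p_s=0.5$ used in [1], the limiting counting and selection gains at $c=0$ are 0.283 and 0.099. The critical costs are $c_1\approx0.57\beta^2$ and $c_2\approx0.36\beta$. The residual gain is about 0.003.

## V. Conclusion

We bounded the untruncated VIA of a two-state Markov source when an EH sensor must pay for, or ration, its observations. With scarce energy and an arbitrarily large battery, we obtained the optimum up to a vanishing additive error. Counting changes is worthwhile only below a sensing cost of order $\beta^2$. For an asymmetric source, discarding samples to deliver in the longer-lived state remains worthwhile up to a cost of order $\beta$. We have not determined the optimum for a fixed small battery, or for a sensor that may resend stored samples.

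## Appendix A: Proof of Proposition 2

Two consecutive states determine the increment of $M$. Its conditional variances are therefore $v_0(1)=2\lambda\pi_0(1-p)$ and $v_1(1)=2\lambda\pi_1(1-q)$. Put $\Sigma^2=\sum_x\pi_xv_x(1)$. Summing conditional variances gives

$$\operatorname{Var}_x(M_s)=\Sigma^2s+\big(v_1(1)-v_0(1)\big)(x-\pi_1)\frac{1-\rho^s}{1-\rho}.$$

Every gap pair satisfies $w_0a_0(s_0)=w_1a_1(s_1)$. Hence $\sum_xw_x\operatorname{Var}_x(M_{s_x})=\Sigma^2\bar s$.

The unexplained variance $\operatorname{Var}_x(M_s)-v_x(s)$ is zero for $s=1$. It is positive for $s\ge2$, because $X_s=x$ is compatible with both zero and two changes. It is also asymptotic to $\Sigma^2s$. So it is at least $\varepsilon(s-1)$ for some $\varepsilon>0$, and

$$\bar v\le\Sigma^2\bar s-\varepsilon(\bar s-1),$$

with equality for the pair $(1,1)$. Thus $\Gamma(0)=\Sigma^2$ and $\Gamma(\varepsilon)=\Sigma^2-\varepsilon$, which gives $\Phi(\sigma)\le\Sigma^2-\varepsilon(1-\sigma)$. Using $\pi_0p=\pi_1q$, we obtain $\Sigma^2/(2\lambda)+\pi_1d=\pi_0(1-p)$.

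For $p=q$, the formula for $v$ follows from (3). The ratio in (4) is then a weighted average of the two numbers $(v(s_x)-z)/s_x$, which gives the formula for $\Gamma$ and $z^*=\max_sv(s)$. The AM–GM inequality gives $s|\rho|^{s-1}\le(1-\rho^{2s})/(1-\rho^2)$, so $v(s)\le1/4$. Finally, with $\rho^2=e^{-\tau}$ and $y=\tau s$,

$$v(s)=\frac14\Big(\frac{\sinh(\tau/2)}{\tau/2}\Big)^2\frac{y^2}{e^y-1}.$$

Letting $\tau\to0$ gives the limit. ∎

## Appendix B: Lower Bound in Theorem 2

Let $\ell$ be the least integer with $\ell\ge2+\ln(1/\beta)$ and $|\rho|^\ell\le\beta^2$. Then $\ell=O(\ln(1/\beta))$. We take $\beta$ small enough that $m\ge8$.

**Lemma 1.** *For every policy and every $\nu'\ge0$,*

$$dY_T+\nu'W_T\ge\big(p_sH(\nu')-\beta^2\big)A_T-\frac{2\ell}m(A_T+W_T)-\frac{4R_T}{m^2}-2.$$

*Proof.* Write $\omega=\omega(\nu')$ and $H=H(\nu')$, and set

$$\omega_0=p_f(1-\eta_0)\omega,\qquad \omega_1=(1-p_f\eta_0)\omega,\qquad K_x=\eta_x\omega_0+(1-\eta_x)\omega_1.$$

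Then $0\le\omega_0\le\omega_1\le d<1$ and $H=\pi_0\omega_0+\pi_1\omega_1$. Also $K_0=(1-\eta_0)\omega$ and $K_1=\omega_1-p_s\eta_1\omega$. Substituting (5) verifies the Bellman equations

$$\omega_x=\min\{\nu'+K_x,\ p_sdx+p_fK_x\},\qquad x\in\{0,1\}.\tag{11}$$

The two alternatives correspond to discarding and transmitting.

In each cycle, say that a *search* opens at the first sample whose gap is at least $\ell$, if there is one. It closes at the delivery that ends the cycle. Let $\Psi_t=K_x$ if a search is open at the end of slot $t$ and the latest sample is $x$. Otherwise let $\Psi_t=0$. Put $\kappa_t=dD_tX_t+\nu'(u_t-\alpha_t)$.

At each sample of a search, (11) gives $\mathbb E[\kappa_t+\Psi_t\mid\mathcal F_t]\ge\omega_{X_t}$. At the opening sample, $\Psi_{t-1}=0$ and $\mathbb E[\omega_{X_t}\mid\mathcal G_t]\ge H-\beta^2$. At later samples, $\mathbb E[\omega_{X_t}\mid\mathcal G_t]\ge\Psi_{t-1}$ by the definition of $\eta_x$. In all other slots, $\Psi_t=\Psi_{t-1}$ and $\kappa_t\ge0$. Summing over slots gives

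$$dY_T+\nu'W_T+1\ge(H-\beta^2)Q_T,\tag{12}$$

where $Q_T$ is the expected number of searches opened.

Let $F_T$ be the expected number of completed cycles without a search. Then

$$p_sA_T-F_T\le Q_T\le A_T+1.$$

If such a cycle has $k$ samples, its length is at most $k(\ell-1)$, so $U_t\le k\ell$ at its delivery. Either $k\ell\ge m/2$ or $|U_t-m|\ge m/2$. In both cases,

$$1\le\frac{2k\ell}m+\frac{4(U_t-m)^2}{m^2}.$$

Hence $F_T\le2\ell(A_T+W_T)/m+4R_T/m^2$. Insert these bounds into (12) and use $H\le1$. ∎

Now set

$$\nu'=\frac{\mu(1-2/m)-z^*-4\ell}{2m}.$$

If $\nu'<0$, then $\mu=O(\ell)$, so $H(\nu)=O(\beta\ell)$. The lower bound in (10) follows from (8).

If $\nu'\ge0$, then $\mu\ge z^*$ and $\Gamma(\mu)=0$. Use (9) with $z=z^*$, Lemma 1 multiplied by $2m$, and $d^2Y_T\le A_T$. The resulting coefficient of $W_T$ is $\mu-z^*-4\ell-2m\nu'=2p_scm$, so

$$Z_T\ge2p_sm\big(cW_T+H(\nu')A_T\big)+p_sm^2S_T+\Big(1-\frac8m\Big)R_T-O(\ell)A_T-o(T).$$

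Since $H\le1$ and $A_T+cW_T+S_T=\beta T$, the first two terms sum to at least

$$2\lambda H(\nu')T+p_sm\big(m-2H(\nu')\big)S_T\ge2\lambda H(\nu')T-o(T).$$

By (6), $J(\phi)\ge J_0-\pi_1d+H(\nu')-O(\beta\ell)$.

The function $H$ is bounded, concave and Lipschitz, with $H(0)=0$. As $\nu'=(1-2/m)\nu-O(\ell/m)$, it follows that $H(\nu')\ge H(\nu)-O(\beta\ell)$. ∎

## Appendix C: Upper Bound in Theorem 2

We construct policies that ignore the battery and the arrivals. The next lemma makes them feasible. A *round* is the interval between successive deliveries of the value 0.

**Lemma 2.** *Suppose that such a policy $\phi$ has i.i.d. rounds whose lengths have exponential tails, and uses less than $\beta$ energy per slot on average. For every $\varepsilon>0$ and all sufficiently large $E_{\max}$, some feasible policy has average VIA at most $J(\phi)+\varepsilon$ and sampling rate at most $\sigma(\phi)+\varepsilon$.*

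*Proof.* Constants in this proof may depend on $\phi$ and $\beta$. Let $E_{\max}\ge2n$, let $\bar L$ be the mean round length, and put $k=\lfloor n/(2\bar L)\rfloor$.

A block starts after a delivery of 0, with at least $n$ energy units. Run $\phi$ for $k$ rounds, stopping after $n$ slots if necessary. This is feasible because each slot uses at most one unit.

Call the block good if the $k$ rounds finish in time and harvest at least as much as they consume. A good block ends with at least $n$ units. Without overflow this is immediate, and after an overflow at most $n$ units are spent from a level of at least $2n$. By Chernoff bounds, a block is bad with probability exponentially small in $n$.

Extend a bad block by sampling and transmitting whenever $e_t\ge n+1$, until a 0 is delivered. Each attempt does so with conditional probability at least $p_s\min\{1-p,q\}$. The length of the extension therefore has conditional second moment $O(n^2)$.

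The total VIA in a block is at most the square of its length. Hence, conditionally on the past, the block's expected length, total VIA and number of samples differ from those of $k$ rounds of $\phi$ by $o(1)$ as $n\to\infty$. Summing over the blocks that start by slot $T$, whose total expected length is $T+O(n)$, proves the lemma. ∎

**The policies.** Choose $k_x\le\ell$ with $P^{k_x}(x,0)\ge\eta_x-\beta^2$. A *delivery phase* starts at a given sample and ends at the next delivery. After an undelivered sample $x$, it samples again $k_x$ slots later. It transmits every 0. If it is *selective* it discards every 1, and otherwise it transmits every 1. Its number of samples has a geometric tail, uniformly for small $\beta$.

For a threshold $\theta\in[m/2,2m]$, we use two kinds of cycle.

- **Counting**, used only when $\mu\le z^*$. Sample according to a gap pair with $s_0,s_1\le\ell$, and discard the samples while $U_t<\theta$. The first sample with $U_t\ge\theta$ starts a selective delivery phase.
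- **Sleeping.** Take the first sample after $\lceil\theta/\lambda\rceil$ slots and start a delivery phase with it. The phase is selective if the first term attains the minimum in (5), in which case $c=O(\beta)$.

**Choice of threshold.** By Proposition 1, $U_t=\theta+O(\ell)$ at the start of the delivery phase, and each further sample changes it by $O(\ell)$. Let $U_{\rm end}$ be its value at delivery and $L$ the cycle length. By Azuma's inequality, $L$ has exponential tails, and so does the length of a round. For either initial source value,

$$\mathbb E(U_{\rm end}-\theta)^2=O(\ell^2),\qquad \lambda\,\mathbb EL=\theta+O(\ell),$$

where the second estimate follows from the first by optional stopping.

A cycle contains $1/p_s$ transmissions on average. Its discarded samples cost $O(\beta)$ on average. Indeed, counting has $c=O(\beta^2)$ and $O(1/\beta)$ discards, while selective sleeping has $c=O(\beta)$ and $O(1)$ discards. The energy used per slot is therefore

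$$\beta\,\frac{m+O(1)}{\theta+O(\ell)}.$$

For a large constant $C$ and small $\beta$, this exceeds $\beta$ at $\theta=m-C\ell$ and is below $\beta-\beta^3$ at $\theta=m+C\ell$.

Choose between these two thresholds independently in each cycle. The delivered values form a Markov chain in which 0 is reachable from both states, so the energy rate is continuous in the mixing probability. Choose that probability so that the rate is $\beta-\beta^3$.

Then $p_sm^2S_T/T$ has limit $O(\beta)$, $R_T/T$ has limit $O(\beta\ell^2)$, and $\mathbb E(U_T^+-m)^2=o(T)$. Equation (6) gives

$$J\le J_0-\pi_1d+\lim_{T\to\infty}\frac{\mu W_T-V_T+2mdY_T}{2\lambda T}+O(\beta\ell^2).\tag{13}$$

**Performance of counting.** Here $Y_T=0$. Let $f=O(1)$ be a function on $\{0,1\}$, and put $\bar f=\sum_xw_xf(x)$. The function $f(x)-s_x\bar f/\bar s$ has mean zero under $w$. It therefore equals $y\,\mathbb E_x[X_{s_x}-x]$ for some $y=O(\ell)$, because the $a_x(s)$ are bounded away from zero.

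Sum $f$ over the starting values of the gaps before the delivery phase. By optional stopping, the expected sum is $\bar f/\bar s$ times the expected duration of those gaps, plus $O(\ell)$. The delivery phase adds $O(1)$ samples and $O(\ell)$ slots on average, and cycles occur at rate at most $\beta$.

Taking $f(x)=v_x(s_x)$ and $f=1$ shows that $\lim V_T/T=\bar v/\bar s+O(\beta\ell)$ and that the sampling rate is $1/\bar s+O(\beta\ell)$. By (13),

$$J\le J_0-\pi_1d-\frac{\bar v-\mu}{2\lambda\bar s}+O(\beta\ell^2).\tag{14}$$

**Performance of sleeping.** The chosen actions attain the minima in (11) with $\nu'=\nu$. The mean of $\omega_{X_t}$ is within $\beta^2$ of $H(\nu)$ at the first sample, and within $\beta^2$ of $K_x$ after an undelivered sample $x$. Telescoping as in Lemma 1 shows that a cycle contributes $H(\nu)+O(\beta^2)$ on average to $\nu W_T+dY_T$.

Cycles occur at rate at most $\lambda/m$, and $\mu=2m\nu$. Dropping $-V_T$ in (13) gives

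$$J\le J_0-\pi_1d+H(\nu)+O(\beta\ell^2).\tag{15}$$

The sampling rate of this policy is $O(\beta)$.

**Choice of policy.** If $\Gamma(\mu)\le\beta$, then (15) gives the required bound. Otherwise $\mu<z^*$, and some gap pair satisfies $(\bar v-\mu)/\bar s\ge\Gamma(\mu)-\beta>0$.

Replace each $s_x$ by $\min\{s_x,\ell\}$. For $s\ge\ell$ we have $|\rho|^s\le\beta^2$ and $s|\rho|^{s-1}=O(\beta)$. The replacement therefore changes $\bar v$ by $O(\beta)$ and increases $\bar s$ by a factor of at most $1+O(\beta^2)$. The new ratio is at least $\Gamma(\mu)-O(\beta)$, so (14) and $H\ge0$ give the required bound. Lemma 2 with $\varepsilon=\beta$ completes the proof. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The lower bound follows from (7), since $\Phi$ is nondecreasing.

By (4) and the supporting-line theorem, $\Phi$ is, on $(0,\infty)$, the least nondecreasing concave majorant of the point $(0,0)$ and the points $(1/\bar s,\bar v/\bar s)$. It is continuous there. Given $\varepsilon>0$, some finite convex combination of these points thus has first coordinate less than $\sigma$ and second coordinate at least $\Phi(\sigma)-\varepsilon$.

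With $c=0$ and $\beta\to0$, each gap pair is realized by a counting policy through (14), and $(0,0)$ is realized by the sleeping policy through (15). Make these policies feasible by Lemma 2, and select one at time zero using the weights of the combination. For small $\beta$, the sampling rate is at most $\sigma$, and the average VIA is at most $J_0-\pi_1d-(\Phi(\sigma)-\varepsilon)/(2\lambda)+o(1)$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 4.* When samples reveal $N_t$, the recursion of Proposition 1 holds with $\xi_t=M_t-M_{t-s}$ at a sample with gap $s$. Hence (6) still holds.

In each cycle, take and discard a sample after $\lfloor(\theta-\theta^{2/3})/\lambda\rfloor$ slots. Let $U$ be the value of $U_t$ at that sample. Wait another $\max\{1,\lceil(\theta-U)/\lambda\rceil\}$ slots, and then start a selective delivery phase.

The martingale $M$ has bounded increments. Azuma's inequality gives $\mathbb E[((U-\theta)^+)^2]=O(1)$, and the second wait has mean $O(m^{2/3})$. The increment of $M$ during that wait has mean zero and variance $O(m^{2/3})$. Therefore

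$$\mathbb EU_{\rm end}=\theta+O(\ell),\qquad \mathbb E(U_{\rm end}-\theta)^2=O(m^{2/3}).$$

A cycle has $O(1)$ samples on average and $c\le\beta$, so the threshold can be tuned exactly as in Appendix C.

We now evaluate (6). By optional stopping, the mean of $\sum\xi_t^2$ over a cycle equals the mean of $\sum v_{X_{t-1}}(1)$ over that cycle. Thus $V_T/T\to\Sigma^2=\Gamma(0)$. Also $Y_T=0$, and the limits of $R_T/T$, $\mu W_T/T$ and $p_sm^2S_T/T$ are $O(\beta^{1/3})$, $O(c/\beta)$ and $O(\beta)$, respectively. Proposition 2 and Lemma 2 give the result. ∎

## References

[1] M. Salimnejad, A. Ephremides, M. Kountouris, and N. Pappas, "Optimizing version innovation age for monitoring Markovian source in energy-harvesting systems," in *IEEE WCNC*, 2025, arXiv:2410.11521.

[2] M. Salimnejad, M. Kountouris, A. Ephremides, and N. Pappas, "Age of information versions: A semantic view of Markov source monitoring," *IEEE Trans. Commun.*, 2025, arXiv:2406.14594.

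[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[4] R. D. Yates, "The age of gossip in networks," in *IEEE ISIT*, 2021.

[5] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," arXiv:1706.05773.

[6] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141.

[7] E. Delfani and N. Pappas, "From timestamps to versions: Version AoI in single- and multi-hop networks," arXiv:2507.23433.

[8] I. Hasan and A. Arafa, "Semantic freshness optimal sampling and transmission for gossiping receivers," arXiv:2608.31140.

[9] A. Zakeri, M. Moltafet, and M. Codreanu, "Semantic-aware sampling and transmission in real-time tracking systems: A POMDP approach," arXiv:2311.06522.

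[10] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[11] D. P. Bertsekas, *Dynamic Programming and Optimal Control, Vol. II*, 3rd ed. Athena Scientific, 2007.
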